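\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Unbounded Quantum Illumination Advantage for High-Loss Target Classification with a Steered Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum illumination (QI) interrogates a noisy scene with light that is entangled with a stored idler. When a fixed beam is used to identify a member of a library of targets, QI improves on the error exponent of coherent-state illumination (CI) by a factor of four. We show that this factor can be made arbitrarily large if the beam can be steered in response to earlier returns, even though CI is granted the same feedback and an arbitrary quantum receiver. We assume known scattering matrices (phases included), ideal idler storage, and a fixed photon budget with at most thermal fluctuations, and we take the limit of high loss first. At low brightness we find the optimal exponent over all adaptive quantum protocols for every library: it equals that of the hardest pair of targets alone. At low brightness and high background, the advantage over the best adaptive CI is exactly $K^2/(K-1)$ for locating a reflector in one of $K$ cells, and its supremum over libraries of $K$ targets lies between $2K-1$ and $2K$. For a two-mode squeezed source of fixed brightness $N_S$ in high background, the supremum over all libraries is exactly $(1+N_S)\ln(1+1/N_S)$. This value is approached using heterodyne detection, linear optics and photon counting.
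\end{abstract}

\section{Introduction}

The best-known figure in quantum illumination is 6~dB. In 2008, Tan \emph{et al.} \cite{Tan08} found that Gaussian quantum illumination (GQI), which transmits half of a two-mode squeezed vacuum (TMSV), detects a weak reflector in bright noise with four times the error exponent of CI. Receivers attaining this factor came later \cite{Zhu17,Shi22}, and Nair and Gu \cite{Nair20} proved that no probe prepared in advance does better. Whether feedback helps was left open in \cite{Cooney16}; an adaptive bound for a discrete-variable model is given in \cite{Pir19}. Larger gains are known under other criteria, such as asymmetric testing \cite{Wilde17}, tests of random duration \cite{Pannu23}, and range estimation near threshold \cite{Zhu22}.

Adding hypotheses has so far not raised the factor. Finding a target in one of several directions was studied in \cite{Zhu20}, and Shi, Zhang and Zhuang \cite{Shi22} obtained the factor of four for patterns of thermal-loss channels. Cox, Zhuang, Shapiro and Guha \cite{Cox24} obtained it for every library of arbitrarily shaped targets. They reduce the library to its hardest pair by Li's theorem \cite{Li16}, which applies because their beam is fixed. If the beam can be shaped, different pairs call for different beams, and the reduction is no longer available. Classically, feedback can then improve the exponent \cite{Nit13}.

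In this paper we determine the high-loss limits of both kinds of illumination with a steerable beam, for fully known targets, ideal idler storage and a fixed photon budget. At low brightness, entanglement restores the reduction to the hardest pair: GQI performs as if it had been told which two candidates to compare, and no quantum protocol does better. CI cannot in general do this. In high background, the ratio of the optimal exponents for a reflector in one of $K$ cells is $K^2/(K-1)$, of which the familiar factor of four is the case $K=2$. A large ratio requires a dim source, and we find exactly how large a ratio a TMSV of given brightness can support.

The mechanism is as follows. The correlation-to-displacement conversion of \cite{Shi22} turns the idlers into nearly pure coherent states. Pure states with small overlaps can be narrowed to two candidates \emph{without error} \cite{JLRS25,JLRS26,Dalai26}, which is impossible for the noisy returns of CI. A small fraction of the photons therefore suffices to decide where to send the rest. Our matching upper bound combines the channel decomposition used in \cite{Nair20} with a bosonic form of an argument of Yu and Zhou \cite{Yu17}. For CI we use the game that governs classical fixed-budget testing \cite{Kom22,Vij25}. We show that it also limits receivers with quantum memory, and we solve it for the search problem.

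\section{Problem Setup}\label{sec:setup}

A transmitter with $p$ orthonormal space-polarization modes illuminates one of $K\ge2$ targets, and the receiver sorts the return into $n$ modes. The library consists of distinct, known, complex $n\times p$ matrices $T_1,\dots,T_K$ with operator norms $\|T_i\|\le1$. In each of $M$ temporal modes, which we call slots, target $i$ acts as
\begin{equation}
\hat a_R=\sqrt\kappa\,T_i\hat a_S+(I-\kappa T_iT_i^\dagger)^{1/2}\hat a_B,\label{eq:channel}
\end{equation}
where $\hat a_B$ comprises fresh thermal modes of mean photon number $N_B>0$. The model of \cite{Cox24}, including the thermal shadow cast by the target, is the case $p=1$. Our main example is the \emph{search library}, in which $p=n=K$ and $T_i=e_ie_i^\dagger$ describes a reflector in cell $i$. For a brightness $N_S>0$, define
\begin{equation}
d=\min_{i\ne j}\|T_i-T_j\|,\qquad \xi_0=\frac{\kappa N_S}{N_B+1},
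\end{equation}
and put $q=N_S/(N_S+1)$. The search library has $d=1$.

We compare three classes of protocols. In the first two, the receiver has unlimited quantum memory and applies an arbitrary quantum instrument to it before each slot. The outcomes so far, called the history, determine a vector $v_t\in\C^p$ for slot $t$. To avoid questions of measurability, the outcomes fed back to the transmitter range over countable sets. In \emph{CI}, the transmitter sends the coherent state of amplitude $\sqrt{N_S}\,v_t$, subject only to $\sum_t\|v_t\|^2\le M$ on every history. In \emph{GQI}, $\|v_t\|=1$, and mode $v_t$ carries half of a fresh TMSV of brightness $N_S$ whose idler goes to the receiver.

The third class, \emph{general QI}, allows arbitrary quantum operations between slots, so a pulse may be entangled with all earlier returns. To state its budget, imagine that the photon number of each pulse is added by a controlled shift to a register, which is read at the end with result $N$. We require, whichever channel the pulses traverse, that
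\begin{equation}
\E[s^N]\le[1-N_S(s-1)]^{-M},\qquad 1\le s<1/q.\label{eq:budget}
\end{equation}
The right side is the generating function of $M$ thermal modes. A constraint on the mean alone would permit very long rare runs, and so would describe a sequential test.

Since $s^{N_S}\le e^{N_S(s-1)}\le[1-N_S(s-1)]^{-1}$, Eq.~\eqref{eq:budget} holds if $N\le MN_S$ with certainty. It also holds for CI and GQI. Indeed, when each pulse is a fresh state selected by the history, we have $\E[s^N/\prod_t\langle s^{\hat n}\rangle_t]=1$, where $\langle s^{\hat n}\rangle_t$ is the generating function of pulse $t$.

Let $P_e$ be the largest of the $K$ conditional error probabilities. Any fixed positive prior gives the same exponents. We write $\xi_C$, $\xi_G$ and $\xi_Q$ for the exponential decay rates in $M$ of $\inf P_e$ over the three classes, so $\xi_G\le\xi_Q$. For the high-loss limit, with the library, $N_S$ and $N_B$ fixed, we write $\xi\gtrsim c\,\xi_0$ to mean
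\begin{equation}
\liminf_{\kappa\to0}\,\liminf_{M\to\infty}\frac{-\ln\inf P_e}{M\xi_0}\ge c.\label{eq:limit}
\end{equation}
Likewise $\xi\lesssim c\,\xi_0$ means the reverse inequality with upper limits.

The shadow plays no role in these relations. Eq.~\eqref{eq:channel} is pure loss followed by a Gaussian random displacement of covariance $N_B(I-\kappa T_iT_i^\dagger)$. Let the \emph{shadow-free} channel have covariance $N_BI$ instead. For fixed $\alpha>1$, the R\'enyi divergence of order $\alpha$ between the two Gaussian laws is $\mathcal O(\kappa^2)$ in either direction. An error probability is the expectation of a $[0,1]$-valued function of the $M$ displacements. By H\"older's inequality, the errors of any one protocol on the two channels therefore obey
\begin{equation}
P_e\le(P_e')^{1-1/\alpha}\,e^{M\mathcal O(\kappa^2)},
\end{equation}
and the same with $P_e$ and $P_e'$ exchanged. Letting $\kappa\to0$ and then $\alpha\to\infty$ shows that the limits in Eq.~\eqref{eq:limit} agree for the two channels, as do the upper limits. We use the shadow-free channel from now on.

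\section{State of Light in the Idler Modes}\label{sec:state}

We need the conversion of \cite{Shi22} for a return whose spatial mode is unknown. Let $\hat\rho(x)$ denote the multimode displaced thermal state with mean field $x$ and $N_S$ thermal photons per mode. Fix $\lambda>0$ and a unit vector $v$. A \emph{block} consists of
\begin{equation}
m=\left\lceil\frac{\lambda}{(1+N_S)\xi_0}\right\rceil\label{eq:block}
\end{equation}
GQI slots with beam $v$. Put $y=T_iv$.

Heterodyne all the return modes. The outcomes $u_1,\dots,u_m\in\C^n$ are independent circular Gaussian vectors with covariance $(N_B+1)I+\kappa N_Syy^\dagger$. By Gaussian conditioning, the idlers are left in independent displaced thermal states, with means $\chi\,u_t^\dagger y$ and thermal photon number $N'$, where
\begin{align}
\chi&=\frac{\sqrt{\kappa N_S(N_S+1)}}{N_B+1+\kappa N_S\|y\|^2},\\
N'&=N_S\,\frac{N_B+1-\kappa\|y\|^2}{N_B+1+\kappa N_S\|y\|^2}.
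\end{align}
Let $U$ be the $m\times n$ matrix with rows $u_t^\dagger$. For $m\ge n$, the matrix $U(U^\dagger U)^{-1/2}$ is almost surely defined, has orthonormal columns, and is known to the receiver. An interferometer can extract the $n$ idler modes given by these columns. They have thermal photon number $N'$ and mean field $\chi(U^\dagger U)^{1/2}y$.

As $\kappa\to0$ we have $m\to\infty$, $N'\to N_S$, and $U^\dagger U/m\to(N_B+1)I$ in probability. The mean field thus tends to $\sqrt\lambda\,y$ in probability. Gaussian states are trace-norm continuous in their parameters. After the outcomes are discarded, the output $\hat\sigma_i(v)$ of a block therefore satisfies
\begin{equation}
\lim_{\kappa\to0}\bigl\|\hat\sigma_i(v)-\hat\rho(\sqrt\lambda\,T_iv)\bigr\|_1=0.\label{eq:convert}
\end{equation}
We will apply Eq.~\eqref{eq:convert} only to finitely many bounded observables of a single block, so no uniformity in $M$ is needed.

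The total photon count $k$ of the $n$-mode state $\hat\rho(x)$ has the generating function
\begin{equation}
\E[u^k]=\frac{\exp\left(-\frac{\|x\|^2(1-u)}{1+N_S(1-u)}\right)}{[1+N_S(1-u)]^{n}},\quad 0<u<1/q.\label{eq:mgf}
\end{equation}

\section{Analysis of the Quantum Exponent}\label{sec:quantum}

\subsection{A nulling receiver}\label{sec:null}

Our first protocol combines nulling \cite{Ken73,Zhu20} with the rule of always examining the leading hypothesis \cite{Zig66}. It uses the following \emph{leader property}. Suppose that $K$ scores start at zero, and that each step changes one largest score by an amount at least $-b$, where $b\ge0$. If $\ell$ is the second-largest score, counted with multiplicity, then at all times
\begin{equation}
\ell\le0\quad\text{and every score is at least }\ell-b.\label{eq:leader}
\end{equation}
Indeed, a step leaves untouched $K-1$ scores that are at most $\ell$, so $\ell$ never increases. The score that changes was at least $\ell$ beforehand, and Eq.~\eqref{eq:leader} follows by induction.

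Assume that there are unit vectors $v_1,\dots,v_K$ and $\gamma>0$ with
\begin{equation}
\|(T_h-T_i)v_i\|^2\ge\gamma\quad\text{for all }h\ne i.\label{eq:gamma}
\end{equation}
We can take $\gamma=d^2$ for the search library (with $v_i=e_i$), for $p=1$, and for $K=2$ (with $v_1=v_2$ a top right singular vector of $T_1-T_2$). Fix a real $r\ge K-1$ and $\theta>0$ with $e^{r\theta}<1/q$, and set
\begin{equation*}
f=\frac{1-e^{-\theta}}{1+N_S(1-e^{-\theta})},\quad b=\frac{\lambda\gamma f}{\theta},\quad a=\frac{b}{r+1}.
\end{equation*}

The protocol keeps scores $L_1,\dots,L_K$, initially zero, over $R=\lfloor M/m\rfloor$ rounds. In each round it picks an $i$ of largest score and sends one block with beam $v_i$. It displaces the output by $-\sqrt\lambda\,T_iv_i$, counts $k$ photons, and adds $X=a-\min(k,b)$ to $L_i$. At the end it declares an index of largest score.

Let $h$ be the true target. For the limiting state in Eq.~\eqref{eq:convert}, Eq.~\eqref{eq:mgf} gives
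\begin{align*}
\E[e^{\theta X}]&\le e^{\theta a}(e^{-\lambda\gamma f}+e^{-\theta b})=2e^{-r\theta a}&&(i\ne h),\\
\E[e^{-r\theta X}]&\le[1-N_S(e^{r\theta}-1)]^{-n}e^{-r\theta a}&&(i=h).
\end{align*}
Since $X$ is bounded, there is a constant $C$, independent of $\lambda$, such that both expectations for the actual block are at most $Ce^{-r\theta a}$ once $\kappa$ is small enough. Conditioning on the rounds one at a time yields
\begin{equation}
\E[e^{\theta Y}]\le(Ce^{-r\theta a})^R,\qquad Y=\sum_{i\ne h}L_i-rL_h.
\end{equation}
If the decision is wrong, then $L_h\le\ell$, and Eq.~\eqref{eq:leader} gives
\begin{equation*}
Y\ge(K-1)(\ell-b)-r\ell\ge-(K-1)b.
\end{equation*}
By Markov's inequality, $P_e\le e^{\theta(K-1)b}(Ce^{-r\theta a})^R$. With Eq.~\eqref{eq:block}, this gives
\begin{equation*}
\xi_G\gtrsim(1+N_S)\left(\frac{r\gamma f}{r+1}-\frac{\ln C}{\lambda}\right)\xi_0.
\end{equation*}
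Now let $\lambda\to\infty$ and then $e^{-\theta}\downarrow q^{1/r}$, noting that $(1+N_S)f=(1-e^{-\theta})/(1-qe^{-\theta})$. Under assumption \eqref{eq:gamma} we obtain
\begin{equation}
\xi_G\gtrsim\gamma F_K\xi_0,\quad F_K=\sup_{r\ge K-1}\frac{r}{r+1}\,\frac{1-q^{1/r}}{1-q^{1+1/r}}.\label{eq:null}
\end{equation}
For every $K$, $F_K\to1$ as $N_S\to0$.

\subsection{Reduction of any library to two candidates}\label{sec:list}

A general library need not satisfy Eq.~\eqref{eq:gamma} with $\gamma=d^2$. We then use a known fact \cite{JLRS26,Dalai26}: if unit vectors $\psi_1,\dots,\psi_K$ have pairwise overlaps of modulus at most $1/(K-1)$, some measurement returns a pair of indices that always contains the true one. To see this, choose for each pair $e=\{j,k\}$ unit vectors $\phi^e_j,\phi^e_k\in\C^2$ with $\langle\phi^e_j|\phi^e_k\rangle=(K-1)\langle\psi_j|\psi_k\rangle$. The vectors
\begin{equation*}
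(K-1)^{-1/2}\sum_{e\ni i}|e\rangle\otimes\phi_i^e
\end{equation*}
have the same Gram matrix as the $\psi_i$. An isometry on the span of the $\psi_i$ therefore maps one family to the other, after which we measure $e$. On the orthogonal complement we return any fixed pair.

Take $\lambda=2d^{-2}\ln K$, and let a round consist of $p$ blocks with beams $e_1,\dots,e_p$. Its output tends to the $np$-mode state $\hat\rho(x_i)$, where $x_i$ lists the entries of $\sqrt\lambda\,T_i$. The coherent states $|x_i\rangle$ have overlaps of modulus at most $e^{-\lambda d^2/2}=1/K$, so the pair measurement exists for them. We apply it to the output of the round. Because
\begin{equation*}
\hat\rho(x_i)\ge(1+N_S)^{-np}|x_i\rangle\langle x_i|
\end{equation*}
and $1-(1+N_S)^{-np}<npN_S$, the returned pair misses the true index with probability at most $npN_S$ once $\kappa$ is small enough.

Suppose that $N_S$ is so small that
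\begin{equation}
\delta=\frac{6p\ln K}{\ln[1/(8npN_S)]}\label{eq:delta}
\end{equation}
lies in $(0,1)$. Run $R=\lfloor\delta M/(pm)\rfloor$ independent rounds and keep the two indices returned most often. There are $2R$ votes in all, so a discarded index has at most $2R/3$ votes and is missed in at least $R/3$ rounds. The true index is therefore discarded with probability at most
\begin{equation*}
2^R(npN_S)^{R/3}=(8npN_S)^{R/3}.
\end{equation*}
By Eqs.~\eqref{eq:block} and \eqref{eq:delta}, the exponent of this bound is $(1+N_S)d^2\xi_0$ to first order in $\kappa$.

In the remaining slots, apply the nulling receiver to the two survivors. Eq.~\eqref{eq:null} for two targets, together with a union bound, shows that for every library
\begin{equation}
\xi_G\gtrsim(1-\delta)F_2\,d^2\xi_0.\label{eq:achieve}
\end{equation}
The factor $(1-\delta)F_2$ tends to $1$ as $N_S\to0$. The beam is constant in the second stage, so the transmitter receives just one feedback message.

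\subsection{An upper bound for all quantum protocols}\label{sec:converse}

Fix a pair with $\|T_i-T_j\|=d$, and put $\eta=\kappa/(N_B+1)$. The shadow-free channel is pure loss with matrix $A_i=\sqrt\eta\,T_i$, followed by a quantum-limited amplifier of gain $N_B+1$. The amplifier does not depend on the target, so we absorb it into the protocol. We also purify the protocol, so that it consists of isometries and a final projective measurement.

The loss is implemented by an isometry $W_i$ that sends each photon in mode $v$ to $A_iv\oplus B_iv$, where $B_i=(I-A_i^\dagger A_i)^{1/2}$. The second summand belongs to environment modes on which the protocol never acts. Let $\Psi_i$ be the final pure state, and let $\hat N_E$ count the photons in the environments of all slots. Define
\begin{equation}
z=B_j^{-1}(I-A_j^\dagger A_i)B_i^{-1},\qquad\zeta=\max(1,\|z\|).
\end{equation}
Expansion in $\eta$ gives
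\begin{align*}
z&=I+\tfrac\eta2(T_i^\dagger T_i+T_j^\dagger T_j)-\eta T_j^\dagger T_i+\mathcal O(\eta^2),\\
z^\dagger z&=I+\eta(T_i-T_j)^\dagger(T_i-T_j)+\mathcal O(\eta^2).
\end{align*}
Hence $\zeta^2=1+\eta d^2+\mathcal O(\eta^2)$, and for small $\kappa$ we can choose $s$ with $\zeta^2<s<1/q$.

We first use the budget to control the environment. With the counting register present, the final state is $\sum_N\Psi_{i,N}\otimes|N\rangle$. The $\Psi_{i,N}$ are the Fourier coefficients of the final state without the register, viewed as a continuous function of a phase shift common to all pulses. Their norms are summable by Eq.~\eqref{eq:budget}, so $\Psi_i=\sum_N\Psi_{i,N}$. Loss creates no photons, so $\Psi_{i,N}$ has at most $N$ photons in the environment. The Cauchy--Schwarz inequality now gives
\begin{equation}
\begin{gathered}
\|\zeta^{\hat N_E}\Psi_i\|\le\sum_N\zeta^N\|\Psi_{i,N}\|\le\sqrt H,\\
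H=\frac{[1-N_S(s-1)]^{-M}}{1-\zeta^2/s}.
\end{gathered}\label{eq:H}
\end{equation}
The same bound holds for $\Psi_j$.

Let $\Gamma(z)$ act as $z^{\otimes k}$ on the $k$-photon states of one slot's environment, and let $Z$ be the product of these operators over all slots. By Eq.~\eqref{eq:H}, $\|Z\Psi_i\|$ and $\|Z^\dagger\Psi_j\|$ are at most $\sqrt H$. The corresponding norms at intermediate times are also finite, because the state of earlier environments never changes and $\zeta\ge1$. On $k$-photon inputs,
\begin{equation*}
W_j^\dagger\,[I\otimes\Gamma(z)]\,W_i=(A_j^\dagger A_i+B_jzB_i)^{\otimes k}=I,
\end{equation*}
and terms between different $k$ vanish. Thus a slot leaves $\langle\Psi_j|Z\Psi_i\rangle$ unchanged, where the states and $Z$ are taken up to the current time. So do the isometries of the protocol, which commute with $Z$. This quantity starts at $1$, and hence ends at $1$.

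Let $\Pi$ project onto the decision $i$. It commutes with $Z$, so
\begin{align*}
1&=\langle\Pi\Psi_j|Z\Psi_i\rangle+\langle Z^\dagger\Psi_j|(I-\Pi)\Psi_i\rangle\le2\sqrt{P_eH}.
\end{align*}
Therefore $P_e\ge1/(4H)$. Letting $M\to\infty$ and then $s\downarrow\zeta^2$ bounds the exponent by $-\ln[1-N_S(\zeta^2-1)]$. For every $N_S$ and $N_B$ we conclude that
\begin{equation}
\xi_Q\lesssim d^2\xi_0.\label{eq:converse}
\end{equation}

\section{Analysis of the Classical Exponent}\label{sec:classical}

\subsection{Reduction to a game}\label{sec:game}

Consider the following Gaussian version of the game in \cite{Kom22,Vij25}. In each of $R$ rounds the radar picks $v_t\in\C^p$, subject to $\sum_t\|v_t\|^2\le1$, and Nature replies with $y_t\in\C^n$. The radar's payoff is the second smallest, $g_{(2)}$, of the numbers
\begin{equation}
g_i=\sum_t\|y_t-T_iv_t\|^2,\qquad i=1,\dots,K.
\end{equation}
Let $V$ be the supremum over $R$ of the value of this game. By backward induction both players have $\epsilon$-optimal strategies. Projecting $y_t$ onto the convex hull of the points $T_iv_t$ increases no $g_i$, so confining Nature to that hull does not change the value.

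To turn a radar strategy into a CI protocol, take one that guarantees $g_{(2)}\ge V-\epsilon$. Send the amplitude $\sqrt{MN_S}\,v_t$ in slot $t\le R$, and vacuum afterwards. Heterodyne the return and divide by $\sqrt{\kappa MN_S}$. The result is $T_iv_t$ plus circular Gaussian noise of variance $1/(M\xi_0)$ per component. Round it to a lattice, with total Euclidean error at most $\epsilon$ over all rounds, and use it as Nature's move. Finally, declare an index of smallest $g_i$.

An error forces the true index to have $g_i\ge V-\epsilon$. The noise vector in $\C^{nR}$ must then have norm at least $\sqrt{V-\epsilon}-\epsilon$. Its dimension is fixed, so the Gaussian tail gives, as $\epsilon\to0$,
\begin{equation}
\xi_C\gtrsim V\xi_0.\label{eq:Clower}
\end{equation}

We prove the reverse bound in a form that will also cover GQI. For $1<\alpha\le2$, let
\begin{equation*}
Q_\alpha(\hat\omega\|\hat\sigma)=\Tr\hat\omega^\alpha\hat\sigma^{1-\alpha},\qquad D_\alpha=\frac{\ln Q_\alpha}{\alpha-1}.
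\end{equation*}
The quantity $Q_\alpha$ is additive over direct sums, multiplicative over tensor products, and nonincreasing under channels \cite{Petz85}. Suppose that slot $t$ hands the receiver a fresh state $\hat\tau(T_iv_t)$, that $\sum_t\|v_t\|^2\le M$ on every history, and that
\begin{equation}
D_\alpha(\hat\tau(y)\|\hat\tau(y'))\le c\|y-y'\|^2+c'\label{eq:quad}
\end{equation}
for $y,y'$ in the convex hull above, with $c,c'\ge0$. We claim that
\begin{equation}
P_e\ge K^{-\alpha/(\alpha-1)}e^{-M(cV+c')}.\label{eq:gamebound}
\end{equation}

Scale the game with $R=M$ to budget $M$, and fix a strategy for Nature that ensures $g_{(2)}\le\Theta=M(V+\epsilon)$. Run the protocol in an auxiliary experiment in which slot $t$ delivers $\hat\tau(y_t)$, where $y_t$ is Nature's reply. Call its law $\mathbb P_*$, and include the final decision in the history. On every history two indices have $g_i\le\Theta$, and at least one of them is not declared. Hence there is an $i$ for which the event
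\begin{equation*}
\mathcal E=\{g_i\le\Theta\text{ and the decision is not }i\}
\end{equation*}
has $\mathbb P_*(\mathcal E)\ge1/K$.

Let $\hat\omega_h$ and $\hat\sigma_h$ be the unnormalized memory states on history $h$ in the auxiliary experiment and under target $i$. After $t$ slots consider
\begin{equation*}
\Phi=\sum_he^{-(\alpha-1)[c\,g_i(h)+tc']}\,Q_\alpha(\hat\omega_h\|\hat\sigma_h).
\end{equation*}
Initially $\Phi=1$. An instrument cannot increase $\Phi$, by data processing applied to each history. A slot cannot increase it, by Eq.~\eqref{eq:quad}. At the end, keep only the histories in $\mathcal E$, and apply data processing once more to discard both the memory and the history. This gives
\begin{equation*}
\mathbb P_*(\mathcal E)^\alpha\,\mathbb P_i(\mathcal E)^{1-\alpha}\le e^{(\alpha-1)(c\Theta+Mc')}.
\end{equation*}
Since $P_e\ge\mathbb P_i(\mathcal E)$, letting $\epsilon\to0$ proves Eq.~\eqref{eq:gamebound}.

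In CI, $\hat\tau(y)$ is a coherent state whose amplitude is drawn from a circular Gaussian law with mean $\sqrt{\kappa N_S}\,y$ and covariance $N_BI$. Data processing from these laws gives Eq.~\eqref{eq:quad} with $c=\alpha\kappa N_S/N_B$ and $c'=0$. Letting $\alpha\downarrow1$,
\begin{equation}
\xi_C\lesssim(1+1/N_B)\,V\xi_0.\label{eq:Cupper}
\end{equation}

\subsection{The value of the game}\label{sec:value}

\emph{Arbitrary libraries.} Nature can always play the midpoint of $T_iv_t$ and $T_jv_t$ for a closest pair, so $V\le d^2/4$.

For a lower bound, let the radar take in each round two indices $i,j$ of smallest current $g$, and play a top right singular vector of $T_i-T_j$ scaled to norm $R^{-1/2}$. Then $g_i+g_j$ grows by at least $d^2/(2R)$. Let $\Theta$ be any number above the final payoff. Both chosen indices start each round below $\Theta$, and each index crosses $\Theta$ at most once. So $\sum_k\min(g_k,\Theta)$ grows by at least $d^2/(2R)$ in all but at most $K$ rounds, whence $K\Theta\ge(R-K)d^2/(2R)$. Letting $R\to\infty$,
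\begin{equation}
\frac{d^2}{2K}\le V\le\frac{d^2}{4}.\label{eq:Vgeneral}
\end{equation}
The bounds coincide for $K=2$. For $p=1$, a single round with $v=1$ attains $d^2/4$, by the triangle inequality.

\emph{The search library.} Let the radar play $R^{-1/2}e_i$ for an index $i$ of smallest $g_i$. Nature, confined to the hull, replies $xR^{-1/2}e_i$ with $0\le x\le1$. Then $\sum_kg_k$ grows by
\begin{equation*}
\frac{(1-x)^2+(K-1)x^2}{R}\ge\frac{K-1}{KR}.
\end{equation*}
The scores $\sum_t\|y_t\|^2-g_k$ satisfy the hypothesis of Eq.~\eqref{eq:leader} with $b=1/R$, so every $g_k$ is at most $g_{(2)}+1/R$. Summing over $k$ and letting $R\to\infty$ gives $V\ge(K-1)/K^2$.

The reverse bound must cover beams spread over several cells. Consider any library of real diagonal matrices, with diagonal entries $T_{i,a}$. Given $v$, Nature can treat the cells in turn, regard the energy $|v_a|^2$ as arriving continuously in cell $a$, and choose a real control $x$ as it arrives. It then replies $y_a=\bar xv_a$, where $\bar x$ is the average control in that cell during that round. By convexity, $g_i$ is at most what it would be if it grew at the rate $(x-T_{i,a})^2$ per unit energy. It suffices to bound the payoff in this continuous game.

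For the search library, let $E_a$ be the energy delivered so far to cell $a$, and let $E=\sum_aE_a$. Nature starts with $x=1/K$ in every cell, so that
\begin{equation}
g_a=\frac{E}{K^2}+\frac{K-2}{K}E_a.\label{eq:phase1}
\end{equation}
It continues until $K-1$ cells have $E_a\ge1/K$. If this never happens, two cells end with $E_a<1/K$, and both have $g_a\le(K-1)/K^2$.

Otherwise, let $j$ be the cell that has just reached $E_j=1/K$, and let $i$ be the one still short. The unspent energy is at most $1/K-E_i$. Nature now plays $x=1/K$ in cell $i$, $x=1-1/K$ in cell $j$, and $x=0$ elsewhere. Then $g_j$ grows at a rate of at most $1/K^2$, and $g_i$ at a rate of at most
\begin{equation*}
(1-1/K)^2=1/K^2+(K-2)/K.
\end{equation*}
By Eq.~\eqref{eq:phase1}, both end no higher than $1/K^2+(K-2)/K^2$. Thus
\begin{equation}
V_{\rm search}=\frac{K-1}{K^2}.\label{eq:Vsearch}
\end{equation}

\emph{A nearly extremal library.} The \emph{pair library} is diagonal, with one cell for each pair $j<k$. In that cell target $j$ has entry $1/2$, target $k$ has entry $-1/2$, and all others have entry $0$. Again $d=1$. Put $\Theta=1/(2K-1)$.

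Nature plays $x=0$, so that $\sum_kg_k=E/2$, until $g_{(2)}$ reaches $\Theta$. If this happens, label the two smallest values $g_i\le g_j=\Theta$. Then $E\ge2(K-1)\Theta+2g_i$, so the unspent energy is at most $\Theta-2g_i$. From then on Nature plays $x=T_{j,a}$. This freezes $g_j$, while $g_i$ grows at a rate of at most $1$ and cannot pass $\Theta$. Hence
\begin{equation}
V_{\rm pair}\le\frac1{2K-1}.\label{eq:Vpair}
\end{equation}

\section{Comparison of the Exponents}\label{sec:comparison}

It remains to bound GQI at a fixed brightness. A GQI slot delivers the state $\hat\tau_x$ with $x=\sqrt\kappa\,T_iv_t$. Here $\hat\tau_x$ is the zero-mean Gaussian state with return occupation matrix $N_BI+N_Sxx^\dagger$, idler occupation $N_S$, and $\langle\hat a_R\hat a_I\rangle=\sqrt{N_S(N_S+1)}\,x$. The state $\hat\tau_0$ is a product of faithful thermal states, with inverse temperatures
\begin{equation*}
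\beta_B=\ln(1+1/N_B),\qquad\beta_S=\ln(1+1/N_S).
\end{equation*}

We use the following formula from \cite{SLW18}. For faithful zero-mean Gaussian states and $\alpha>1$,
\begin{equation}
Q_\alpha(\hat\omega\|\hat\sigma)=J\,\det[\Sigma_\sigma(\alpha-1)-\Sigma_\omega(\alpha)]^{-1/2}\label{eq:SLW}
\end{equation}
whenever the matrix in brackets is positive definite. Here $\Sigma_\omega(s)$ is the covariance matrix of $\hat\omega^s/\Tr\hat\omega^s$. Both it and $J$ are smooth functions of the states' covariance matrices, and $J$ depends only on $\alpha$ and the two symplectic spectra.

The positivity condition holds at $\hat\omega=\hat\sigma=\hat\tau_0$, so $D_\alpha(\hat\tau_x\|\hat\tau_{x'})$ is smooth near $x=x'=0$. It is nonnegative and vanishes for $x=x'$. Its Taylor series therefore begins with a positive semidefinite quadratic form that vanishes on the diagonal, and such a form depends only on $x-x'$. We may compute it at $x'=0$.

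To first order in $x$, $\hat\tau_x$ has the covariance obtained from $\hat\tau_0$ by two-mode squeezing of the idler and the return mode $x/\|x\|$, with parameter
\begin{equation*}
w=\frac{\sqrt{N_S(N_S+1)}}{N_B+N_S+1}\|x\|.
\end{equation*}
Second-order differences in covariance do not affect the quadratic form, because $D_\alpha(\cdot\|\hat\tau_0)$ is minimal at $\hat\tau_0$. Squeezing leaves $J$ unchanged, so for the squeezed state Eq.~\eqref{eq:SLW} gives
\begin{equation*}
Q_\alpha^{-1}=1-\frac{(\mu_B+\mu_S)(\nu_B+\nu_S)}{(\mu_B-\nu_B)(\mu_S-\nu_S)}\sinh^2w,
\end{equation*}
where $\mu_k=\coth[(\alpha-1)\beta_k/2]$ and $\nu_k=\coth(\alpha\beta_k/2)$. As $\alpha\downarrow1$, the fraction divided by $\alpha-1$ tends to $(\beta_B+\beta_S)(N_B+N_S+1)$.

Thus Eq.~\eqref{eq:quad} holds on the unit ball with $c=c_\alpha\kappa$ and $c'=\mathcal O(\kappa^{3/2})$, where
\begin{equation*}
\lim_{\alpha\downarrow1}c_\alpha=\frac{N_S(N_S+1)(\beta_B+\beta_S)}{N_B+N_S+1}.
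\end{equation*}
Eq.~\eqref{eq:gamebound} now shows that, for every library,
\begin{equation}
\xi_G\lesssim\frac{(N_S+1)(N_B+1)(\beta_B+\beta_S)}{N_B+N_S+1}\,V\xi_0.\label{eq:Gupper}
\end{equation}
We can now collect our results.

\begin{theorem}
In the model of Section~\ref{sec:setup}, take $M\to\infty$ and then $\kappa\to0$ before any other limit, with upper and lower limits as in Eq.~\eqref{eq:limit}.

(a) For every library and every $N_B>0$, both $\xi_Q/\xi_0$ and $\xi_G/\xi_0$ tend to $\min_{i\ne j}\|T_i-T_j\|^2$ as $N_S\to0$.

(b) As $N_S\to0$ and $N_B\to\infty$, both $\xi_Q/\xi_C$ and $\xi_G/\xi_C$ tend to $\mathcal A=d^2/V$. Always $4\le\mathcal A\le2K$, and $\mathcal A=4$ if $p=1$ or $K=2$. Moreover,
\begin{equation}
\mathcal A_{\rm search}=\frac{K^2}{K-1},\qquad\mathcal A_{\rm pair}\ge2K-1.
\end{equation}

(c) For fixed $N_S$ and $N_B\to\infty$, the ratio $\xi_G/\xi_C$ is at most $(1+N_S)\ln(1+1/N_S)$ for every library. For the search library, the nulling receiver attains a ratio of at least
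\begin{equation}
K\,\frac{1-q^{1/(K-1)}}{1-q^{K/(K-1)}},\label{eq:finite}
\end{equation}
which tends to that upper bound as $K\to\infty$.
\end{theorem}

Part (a) follows from Eqs.~\eqref{eq:achieve} and \eqref{eq:converse}. Part (b) follows from (a), Eqs.~\eqref{eq:Clower} and \eqref{eq:Cupper}, and Eqs.~\eqref{eq:Vgeneral}, \eqref{eq:Vsearch} and \eqref{eq:Vpair}. The upper bound in (c) is the ratio of Eq.~\eqref{eq:Gupper} to Eq.~\eqref{eq:Clower}. The lower bound combines Eq.~\eqref{eq:null} at $r=K-1$ with Eqs.~\eqref{eq:Cupper} and \eqref{eq:Vsearch}, and its limit is $\ln(1/q)/(1-q)$. This completes the proof.

\begin{table}[t]
\centering
\caption{Advantage over the best adaptive CI for the search library, at high loss and high background, rounded down. The middle columns are Eq.~\eqref{eq:finite}; the last is $K^2/(K-1)$.}
\label{tab:values}
\begin{tabular}{c|ccc|c}
$K$&$N_S=10^{-2}$&$10^{-3}$&$10^{-4}$&$N_S\to0$\\\hline
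8&3.88&5.02&5.85&9.14\\
16&4.26&5.90&7.34&17.06\\
64&4.56&6.65&8.70&65.01\\
$\to\infty$&4.66&6.91&9.21&$\infty$
\end{tabular}
\end{table}

The constant in (c) is the TMSV advantage known from asymmetric testing \cite{Wilde17}. With a large library, it becomes available for the ordinary error probability. It exceeds four whenever $N_S\le0.02$, and Table~\ref{tab:values} gives examples.

The separation does not depend on the fluctuations allowed by Eq.~\eqref{eq:budget}. Projecting the input of each block onto at most $(1+\epsilon)mN_S$ signal photons preserves Eq.~\eqref{eq:convert}, since $m\to\infty$. Using only $M/(1+\epsilon)$ slots and letting $\epsilon\to0$, we obtain the same quantum lower bounds with $N\le MN_S$ on every run. Conversely, allow CI to exceed the energy $(1+\epsilon)MN_S$ with probability $e^{-cM}$, where $c>0$ does not depend on $\kappa$. Switching off its transmitter at that energy adds at most $e^{-cM}$ to the error, so Eq.~\eqref{eq:Cupper} changes only by the factor $1+\epsilon$.

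Feedback matters as much as entanglement here. If GQI scans the search library one cell per slot on a predetermined schedule, some two cells receive at most $2M/K$ slots. Only these slots distinguish the corresponding targets, so Eq.~\eqref{eq:converse} limits the exponent to $2\xi_0/K$.

\section{Conclusion}

For a library of fully known targets, at high loss and low brightness, a steered TMSV beam attains the best error exponent that any quantum protocol can attain within a fixed photon budget. That exponent depends only on the hardest pair of targets. The best adaptive coherent-state radar can fall short by a factor that grows linearly with the size of the library. For the single-beam setting of \cite{Cox24}, our results show that the factor of four is optimal even with feedback, and Section~\ref{sec:null} supplies an explicit receiver, a question left open there.

The large gains need demanding conditions. We have assumed known phases, ideal idler storage, and a target that stays fixed over the round trips used for feedback. By part (c) of the theorem, a TMSV advantage of order $K$ requires a brightness exponentially small in $K$, and hence a very large time-bandwidth product. We have not estimated how small $\kappa$ or how large $M$ must be. The exact supremum between $2K-1$ and $2K$, and an optical realization of the pair measurement of Section~\ref{sec:list}, remain open.

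\begin{thebibliography}{99}
\bibitem{Tan08} S.-H. Tan \emph{et al.}, ``Quantum illumination with Gaussian states,'' \emph{Phys. Rev. Lett.} 101, 253601, 2008.
\bibitem{Zhu17} Q. Zhuang, Z. Zhang, and J. H. Shapiro, ``Optimum mixed-state discrimination for noisy entanglement-enhanced sensing,'' \emph{Phys. Rev. Lett.} 118, 040801, 2017.
\bibitem{Shi22} H. Shi, B. Zhang, and Q. Zhuang, ``Fulfilling entanglement's optimal advantage via converting correlation to coherence,'' arXiv:2207.06609.
\bibitem{Nair20} R. Nair and M. Gu, ``Fundamental limits of quantum illumination,'' \emph{Optica} 7, 771, 2020.
\bibitem{Cooney16} T. Cooney, M. Mosonyi, and M. M. Wilde, ``Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication,'' arXiv:1408.3373.
\bibitem{Pir19} S. Pirandola, R. Laurenza, C. Lupo, and J. L. Pereira, ``Fundamental limits to quantum channel discrimination,'' arXiv:1803.02834.
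\bibitem{Wilde17} M. M. Wilde, M. Tomamichel, S. Lloyd, and M. Berta, ``Gaussian hypothesis testing and quantum illumination,'' \emph{Phys. Rev. Lett.} 119, 120501, 2017.
\bibitem{Pannu23} A. Pannu, A. S. Helmy, and H. El Gamal, ``Error free quantum target finding: When sequential detection meets high dimensional entanglement,'' arXiv:2308.13045.
\bibitem{Zhu22} Q. Zhuang and J. H. Shapiro, ``Ultimate accuracy limit of quantum pulse-compression ranging,'' \emph{Phys. Rev. Lett.} 128, 010501, 2022.
\bibitem{Zhu20} Q. Zhuang and S. Pirandola, ``Entanglement-enhanced testing of multiple quantum hypotheses,'' arXiv:2007.14554.
\bibitem{Cox24} A. Cox, Q. Zhuang, J. H. Shapiro, and S. Guha, ``Quantum illumination advantage for classification among an arbitrary library of targets,'' arXiv:2408.13489.
\bibitem{Li16} K. Li, ``Discriminating quantum states: The multiple Chernoff distance,'' \emph{Ann. Statist.} 44, 1661, 2016.
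\bibitem{Nit13} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control} 58, 2451, 2013.
\bibitem{JLRS25} N. Johnston, B. Lovitz, V. Russo, and J. Sikora, ``The complexity of perfect quantum state classification,'' arXiv:2510.20789.
\bibitem{JLRS26} N. Johnston, B. Lovitz, V. Russo, and J. Sikora, ``Sharp bounds for perfect quantum state classification beyond antidistinguishability,'' arXiv:2609.17411.
\bibitem{Dalai26} M. Dalai, F. Girardi, and L. Lami, ``Zero-error list decoding for classical-quantum channels,'' arXiv:2601.09786.
\bibitem{Yu17} N. Yu and L. Zhou, ``Chernoff bound for quantum operations is faithful,'' arXiv:1705.01642.
\bibitem{Kom22} J. Komiyama, T. Tsuchiya, and J. Honda, ``Minimax optimal algorithms for fixed-budget best arm identification,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Vij25} S. Vijayan, ``Towards minimax optimal algorithms for active simple hypothesis testing,'' arXiv:2504.19014.
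\bibitem{Ken73} R. S. Kennedy, ``A near-optimum receiver for the binary coherent state quantum channel,'' \emph{MIT Res. Lab. Electron. Quart. Prog. Rep.} 108, 219, 1973.
\bibitem{Zig66} K. Sh. Zigangirov, ``On a problem in optimal scanning,'' \emph{Theory Probab. Appl.} 11, 294, 1966.
\bibitem{Petz85} D. Petz, ``Quasi-entropies for states of a von Neumann algebra,'' \emph{Publ. RIMS} 21, 787, 1985.
\bibitem{SLW18} K. P. Seshadreesan, L. Lami, and M. M. Wilde, ``R\'enyi relative entropies of quantum Gaussian states,'' \emph{J. Math. Phys.} 59, 072204, 2018.
\end{thebibliography}

\end{document}
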